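# An Elementary Proof of the Regeneration-Based Central Limit Theorem for Multiple-Chain Importance Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract**

Samples from several Markov chains can be reweighted to estimate a ratio of normalizing constants and an expectation under a further density. Tan, Doss and Hobert (2015) proved a central limit theorem (CLT), with strongly consistent variance estimators, for a two-stage version of this method. The chains are independent, are geometrically ergodic, and satisfy one-step minorization conditions. Their densities overlap and cover the target, and two moments of order $2+\epsilon$ are finite. The published proof relies on a bound for the moments of regeneration tours and on a CLT for the first-stage estimator. We prove the whole result, including both of these inputs, from the strong law and the CLT for iid vectors. A scalar recursion gives the moment bound, and a single exact linear identity gives both the consistency and the asymptotic normality of the first-stage estimator. No drift condition, mixing inequality, generating function or Taylor expansion is used.

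*Key words and phrases:* Geometric ergodicity, importance sampling, ratios of normalizing constants, regeneration, reverse logistic regression.

## 1 Introduction

Importance sampling lets us study one distribution by reweighting draws from others. Let $\pi=\nu/m$ and $\pi_l=\nu_l/m_l$, $l=1,\dots,k$, be probability densities with respect to a measure $\mu$ on $\mathsf X$, where the functions $\nu,\nu_1,\dots,\nu_k$ are known. We identify densities with their distributions and write $\lambda h$ for the integral of $h$ with respect to $\lambda$. The quantities to be estimated are
$$\beta=m/m_1\qquad\text{and}\qquad\eta=\pi f,$$
where $f$ is $\pi$-integrable. We assume throughout that the $\pi_l$ cover $\pi$, meaning that $\pi(\sum_l\nu_l>0)=1$. Ratios with a zero denominator are set to $0$.

Put $d_l=m_l/m_1$ and $\boldsymbol d=(d_2,\dots,d_k)^\top$. Given positive weights $a_1,\dots,a_k$, define
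$$u=\frac{\nu}{\sum_{j}a_j\nu_j/d_j}\qquad\text{and}\qquad v=fu.\tag{1.1}$$
The denominator of $u$ is $m_1\sum_j a_j\pi_j$, so
$$\sum_l a_l\,\pi_l u=\beta\qquad\text{and}\qquad\sum_l a_l\,\pi_l v=\beta\eta.\tag{1.2}$$
If $\hat\pi_l$ is the empirical distribution of a Markov chain with invariant density $\pi_l$, then (1.2) suggests the estimators
$$\hat u=\sum_l a_l\,\hat\pi_l u\qquad\text{and}\qquad\hat\eta=\frac1{\hat u}\sum_l a_l\,\hat\pi_l v.\tag{1.3}$$

Usually $\boldsymbol d$ is unknown. Following Buta and Doss (2011), one can estimate it from a preliminary set of chains (Stage 1) and then compute (1.3) from fresh chains (Stage 2). The main theorem of Tan, Doss and Hobert (2015, Theorem 2), henceforth TDH, gives CLTs and strongly consistent variance estimators for this procedure. Their Theorem 1 does the same when $\boldsymbol d$ is known.

Much of the work behind these theorems lies in two results that TDH quote. The first, due to Hobert et al. (2002), says that sums over regeneration tours have finite variance under geometric ergodicity and a $2+\epsilon$ moment condition. Its proof rests on the theory of hitting times for geometrically ergodic chains (Nummelin and Tuominen, 1982), which descends from the renewal theorem of Kendall (1959). A more recent proof by Banerjee and Vats (2024) instead quotes a theorem on strong mixing coefficients.

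The second result is the CLT of Doss and Tan (2014) for the Stage 1 estimator. This estimator goes back to Vardi (1985), Gill et al. (1988) and Geyer (1994). The usual analysis first obtains consistency from the concavity of a quasi-likelihood and then expands the score. Roy et al. (2018) treat polynomially ergodic chains, using Markov chain CLTs and batch means. Li et al. (2022) treat the estimator as the root of a system of equations; they quote its consistency and assume a CLT for ergodic averages.

In this paper we prove both theorems of TDH without quoting either input. Two short arguments make this possible.

1. Geometric ergodicity bounds the summed tail of the tour length by a discounted sum of its earlier tail probabilities. This inequality alone forces geometric decay; see (A.3) and (A.4).
2. The Stage 1 equations can be written exactly as a linear system whose matrix is a graph Laplacian. Its edge weights have lower bounds that do not involve the estimator; see (A.6) and (A.7). Consistency and the CLT both follow from this system.

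We have not seen these two arguments elsewhere, but the tools around them are classical. The splitting construction and Kac's formula are in Nummelin (1984). Inequality (A.3) comes from the last-exit decomposition, and its use is in the spirit of Bolthausen's (1980, 1982) passage from mixing rates to moments of return times; see also Rio (2017, Chapter 9). The role of a connected overlap graph was identified by Vardi (1985) and Gill et al. (1988). Linearizing a ratio by centering its numerator is standard in regenerative simulation.

Section 2 sets up regeneration and treats known and unknown $\boldsymbol d$ in turn. Section 3 compares the argument with earlier ones. The Appendix contains the proofs not given in the text.

## 2 Central Limit Theorems via Regeneration

Fix $l$, and let $K$ be a Markov transition function with invariant distribution $\pi_l$. We call $K$ *geometrically ergodic* if for $\pi_l$-almost every $x$ there are $C(x)<\infty$ and $\theta(x)<1$ such that
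$$\sup_A|K^n(x,A)-\pi_l(A)|\le C(x)\theta(x)^n\qquad\text{for all }n\ge1.\tag{2.1}$$
The usual definitions all imply this one, and no integrability of $C$ is required. A *minorization condition* consists of a measurable function $s\colon\mathsf X\to[0,1)$ with $\pi_l s>0$ and a probability measure $Q$ such that
$$K_0(x,\cdot):=K(x,\cdot)-s(x)Q(\cdot)\ge0\qquad\text{for all }x.\tag{2.2}$$

The chain is run as in Mykland et al. (1995). Start with $X_0\sim Q$. From state $x$, with probability $s(x)$ draw the next state from $Q$ and begin a new *tour*. Otherwise draw it from $K_0(x,\cdot)/(1-s(x))$. Successive tours are iid by construction, and Lemma 1 shows that they are finite. Let $T_t$ be the length of tour $t$, and let $S_t(h)$ be the sum of $h(X_i)$ over that tour. Functions $h$ are measurable and may be vector valued.

**Lemma 1** *Under (2.1) and (2.2), the following hold.*

1. *$ES_1(h)=\pi_l h/\pi_l s$ if $h$ is nonnegative or $\pi_l$-integrable. In particular, $ET_1=1/\pi_l s$.*
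2. *$P(T_1>n)$ tends to $0$ geometrically fast.*
3. *If $\pi_l|h|^{2+\epsilon}<\infty$ for some $\epsilon>0$, then $E|S_1(h)|^2<\infty$.*

Suppose that the chain is run for $R$ tours, with average length $\bar T$. Its empirical distribution is given by $\hat\pi_l h=\sum_{t\le R}S_t(h)/(R\bar T)$. Writing $z^{\otimes2}=zz^\top$, define
$$\Gamma_l(h)=\frac{E\,S_1(h-\pi_l h)^{\otimes2}}{(ET_1)^2}\qquad\text{and}\qquad\widehat\Gamma_l(h)=\frac{\sum_{t\le R}S_t(h-\hat\pi_l h)^{\otimes2}}{R\,\bar T^2}.$$
All limits below are taken along a nonrandom sequence of run lengths, measured in tours, that tend to infinity.

**Lemma 2** *Assume (2.1), (2.2), and $\pi_l|h|^{2+\epsilon}<\infty$ for some $\epsilon>0$. Let $\tilde h$ be a function, possibly depending on the run lengths and on the simulation output, such that $\sup_x|\tilde h(x)-h(x)|\to0$ almost surely. Then*
$$\hat\pi_l\tilde h\xrightarrow{\text{a.s.}}\pi_l h\qquad\textit{and}\qquad\widehat\Gamma_l(\tilde h)\xrightarrow{\text{a.s.}}\Gamma_l(h).$$
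*If $\tilde h$ is nonrandom, then also $R^{1/2}(\hat\pi_l-\pi_l)\tilde h\xrightarrow{d}\mathcal N(0,\Gamma_l(h))$.*

Both lemmas are proved in the Appendix.

### 2.1 Known Ratios of Normalizing Constants

Take $k$ independent chains satisfying (2.1) and (2.2), and run chain $l$ for $R_l$ tours, where $R_l/R_1\to b_l\in(0,\infty)$. Suppose that $u$ and $v$ have finite moments of order $2+\epsilon$ under every $\pi_l$. Put
$$g=\begin{pmatrix}u\\(v-\eta u)/\beta\end{pmatrix},\qquad \hat g=\begin{pmatrix}u\\(v-\hat\eta u)/\hat u\end{pmatrix},$$
and
$$V=\sum_l\frac{a_l^2}{b_l}\Gamma_l(g),\qquad\widehat V=\sum_l\frac{a_l^2}{b_l}\widehat\Gamma_l(\hat g).\tag{2.3}$$

By Lemma 2 and (1.2), $\hat u\to\beta>0$ and $\hat\eta\to\eta$ almost surely. Equation (1.2) also says that $\sum_l a_l\pi_l g=(\beta,0)^\top$. Hence, as soon as $\hat u>0$,
$$\begin{pmatrix}\hat u-\beta\\(\hat u/\beta)(\hat\eta-\eta)\end{pmatrix}=\sum_l a_l(\hat\pi_l-\pi_l)g.\tag{2.4}$$
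By Lemma 2 and independence, $R_1^{1/2}$ times the right side converges in distribution to $\mathcal N(0,V)$. Slutsky's theorem removes the factor $\hat u/\beta$.

For the variance estimator, write $g=\Lambda(u,v)^\top$ and $\hat g=\hat\Lambda(u,v)^\top$, where the $2\times2$ matrices satisfy $\hat\Lambda\to\Lambda$ almost surely. Lemma 2 applied to $(u,v)^\top$ gives
$$\hat\pi_l\hat g\xrightarrow{\text{a.s.}}\pi_l g\qquad\text{and}\qquad\widehat\Gamma_l(\hat g)=\hat\Lambda\,\widehat\Gamma_l\big((u,v)^\top\big)\hat\Lambda^\top\xrightarrow{\text{a.s.}}\Gamma_l(g).\tag{2.5}$$
This proves the following result.

**Theorem 1** *Suppose that the $k$ chains are independent and that for each $l$:*

1. *Chain $l$ is geometrically ergodic with invariant density $\pi_l$.*
2. *It satisfies a minorization condition (2.2) and is started from the corresponding $Q$.*
3. *$\pi_l|u|^{2+\epsilon}$ and $\pi_l|v|^{2+\epsilon}$ are finite for some $\epsilon>0$.*
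4. *It is run for $R_l$ tours, where $R_l/R_1\to b_l\in(0,\infty)$.*

*Then, as $R_1\to\infty$,*
$$R_1^{1/2}(\hat u-\beta,\ \hat\eta-\eta)^\top\xrightarrow{d}\mathcal N(0,V)\qquad\textit{and}\qquad\widehat V\xrightarrow{\text{a.s.}}V.$$

### 2.2 Estimated Ratios of Normalizing Constants

Now let $k\ge2$. In Stage 1 we run $k$ independent chains for $\rho_1,\dots,\rho_k$ tours, where $\rho_l/\rho_1\to c_l\in(0,\infty)$. A star, as in $\hat\pi_l^*$, $\Gamma_l^*$ and $\widehat\Gamma_l^*$, marks quantities belonging to these chains. Let $A$ be a nonrandom probability vector with positive entries. It may depend on the run lengths, provided that $A\to\alpha$ with every $\alpha_l>0$.

For $\boldsymbol z=(z_2,\dots,z_k)^\top\in(0,\infty)^{k-1}$ and $z_1=1$, define
$$p_r(x;A,\boldsymbol z)=\frac{A_r\nu_r(x)/z_r}{\sum_jA_j\nu_j(x)/z_j}\qquad\text{and}\qquad L(\boldsymbol z)=\sum_lA_l\,\hat\pi_l^*\log p_l(\cdot\,;A,\boldsymbol z).$$
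The estimator $\hat{\boldsymbol d}$ is the maximizer of $L$, and we set $\hat d_1=1$. In the coordinates $\zeta_l=\log(A_l/z_l)$, the function $L$ is a positive multiple of the weighted log quasi-likelihood of Doss and Tan (2014). So $\hat{\boldsymbol d}$ is the estimator used by TDH.

For $r\ne j$, write $r\sim j$ if $\mu(\nu_r\nu_j>0)>0$. We say that the densities *overlap* if this graph on $\{1,\dots,k\}$ is connected. TDH leave this condition implicit, but $\hat{\boldsymbol d}$ is not defined without it. Indeed, rescaling the $z_j$ on a component not containing $1$ would almost surely leave $L$ unchanged.

Write $p=p(\cdot\,;\alpha,\boldsymbol d)$ and $\hat p=p(\cdot\,;A,\hat{\boldsymbol d})$ for the corresponding $\mathbb R^k$-valued functions, and let
$$B=\sum_l\alpha_l\,\pi_l\big(\operatorname{diag}p-pp^\top\big),\qquad\Omega=\sum_l\frac{\alpha_l^2}{c_l}\Gamma_l^*(p),$$
$$\widehat B=\sum_lA_l\,\hat\pi_l^*\big(\operatorname{diag}\hat p-\hat p\hat p^\top\big),\qquad\widehat\Omega=\sum_l\frac{A_l^2}{c_l}\widehat\Gamma_l^*(\hat p).$$
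Let $D$ have columns $d_j(e_1-e_j)$, $j=2,\dots,k$, where the $e_j$ are the coordinate vectors of $\mathbb R^k$. Define $\widehat D$ in the same way from $\hat{\boldsymbol d}$. With $\dagger$ denoting the Moore–Penrose inverse, put
$$W=D^\top B^\dagger\Omega B^\dagger D\qquad\text{and}\qquad\widehat W=\widehat D^\top\widehat B^\dagger\widehat\Omega\widehat B^\dagger\widehat D.$$
The next statement is the result of Doss and Tan (2014).

**Proposition 1** *In the setting just described, suppose that the densities overlap and that the Stage 1 chains satisfy conditions 1 and 2 of Theorem 1. Then almost surely $L$ has a unique maximizer for all sufficiently long runs. As $\rho_1\to\infty$,*
$$\hat{\boldsymbol d}\xrightarrow{\text{a.s.}}\boldsymbol d,\qquad\rho_1^{1/2}(\hat{\boldsymbol d}-\boldsymbol d)\xrightarrow{d}\mathcal N(0,W),\qquad\widehat W\xrightarrow{\text{a.s.}}W.$$

For Stage 2, TDH choose $a_l=d_l$. Then (1.1) gives $u=\nu/\sum_j\nu_j$, which is a known function, and the estimators are
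$$\hat u=\sum_l\hat d_l\,\hat\pi_l u\qquad\text{and}\qquad\hat\eta=\frac1{\hat u}\sum_l\hat d_l\,\hat\pi_l v.\tag{2.6}$$
Define $\hat g$ from (2.6). In (2.3), use the weights $d_l$ for $V$ and $\hat d_l$ for $\widehat V$. Let $G$ and $\widehat G$ be the $(k-1)\times2$ matrices with rows $(\pi_jg)^\top$ and $(\hat\pi_j\hat g)^\top$, $j=2,\dots,k$.

**Theorem 2** *Suppose that Stage 1 satisfies the assumptions of Proposition 1. Suppose that Stage 2 is independent of Stage 1 and satisfies the assumptions of Theorem 1, with $u=\nu/\sum_j\nu_j$ and $v=fu$. If $\rho_1,R_1\to\infty$ and $R_1/\rho_1\to q\in[0,\infty)$, then the estimators (2.6) satisfy*
$$R_1^{1/2}(\hat u-\beta,\ \hat\eta-\eta)^\top\xrightarrow{d}\mathcal N\big(0,\ qG^\top WG+V\big).$$
*Moreover, $q\widehat G^\top\widehat W\widehat G+\widehat V$ converges almost surely to this covariance matrix.*

Proposition 1 and Theorem 2 are proved in the Appendix.

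**Remark 1** *In the notation of TDH, the diagonal entries of $V$ are $\kappa^2$ and $\tau^2$, those of $\widehat V$ are $\hat\kappa^2$ and $\hat\tau^2$, and the columns of $G$ are $M$ and $H$. The marginal variances in Theorem 2 are therefore their $qM^\top WM+\kappa^2$ and $qH^\top WH+\tau^2$, with the same estimators. Their Corollary 1 is the case $k=1$ of Theorem 1. In making this comparison, we read $E\hat u_n$ and $E\hat v_n$ in their vector $\Delta$ as the limits $\beta$ and $\beta\eta$. We also read the second $\hat\mu_r^{(l)}$ in their $\widehat\Omega_{rs}$ as $\hat\mu_s^{(l)}$.*

## 3 Discussion

The table lists the components of the published proof and what takes their place here.

| Component | Published proof | Present proof |
|---|---|---|
| Tail of the tour length | Hitting-time theory for geometrically ergodic chains | Recursion (A.4) |
| Variance of tour sums | Minkowski and Hölder bounds on an infinite series | Pointwise bound (A.5) |
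| Consistency of $\hat{\boldsymbol d}$ | Convergence of maximizers of concave functions | Identity (A.6) |
| CLT for $\hat{\boldsymbol d}$ | Expansion of the score, then the delta method | The same identity |
| Two-stage CLT | Delta method and a second-order expansion with a Hessian bound | Identity (A.9) |

The main savings are in the first, third and fourth rows. The later treatments discussed in Section 1 quote or assume substantial results for at least one of these steps. The only probabilistic limit theorems used here are the iid strong law, the iid CLT and Slutsky's theorem.

Those treatments also cover ground that we do not. Roy et al. (2018) allow polynomial ergodicity and general Stage 2 weights, and their batch means estimators need no minorization condition. Banerjee and Vats (2024) allow multi-step minorization. Our argument concerns the setting of TDH, in which the tours are iid.

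## Appendix

**Proof of Lemma 1** Write $T=T_1$ and $S=S_1$. By construction, $E[h(X_n);T>n]=QK_0^nh$ for $h\ge0$. Put $w_n=K_0^n1$ and $\gamma_n=Qw_n=P(T>n)$. By (2.2),
$$Kw_n=w_{n+1}+\gamma_ns\qquad\text{and}\qquad\pi_l=(\pi_ls)\,Q+\pi_lK_0.\tag{A.1}$$
The second identity shows that $Q\ll\pi_l$.

*Part 1.* The functions $w_n$ decrease to a limit $w$ with values in $[0,1]$, and $Kw=w+(Qw)s$. Integrating with respect to $\pi_l$ gives $Qw=0$. Thus $T$ is almost surely finite, and $Kw=w$. By (2.1), $w=K^nw\to\pi_lw$ almost everywhere under $\pi_l$, and hence under $Q$. So $\pi_lw=Qw=0$.

Iterating the second identity in (A.1) gives
$$\pi_l=(\pi_ls)\sum_{i<n}QK_0^i+\pi_lK_0^n.$$
The last term has mass $\pi_lw_n\to0$. Therefore
$$\pi_l=(\pi_ls)\sum_{i\ge0}QK_0^i,\tag{A.2}$$
and applying both sides to $h$ proves part 1.

*Part 2.* For an integer $c\ge2$, put $\theta=1-1/c$ and
$$\mathsf X_c=\{x:\ |K^js(x)-\pi_ls|\le c\,\theta^{j+1}\text{ for all }j\ge0\}.$$
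By (2.1), these sets increase to a set of full measure under $\pi_l$, and hence under $Q$. Fix $c$ with $Q(\mathsf X_c)\ge1/c$. Let $\lambda=Q(\cdot\mid\mathsf X_c)$ and $\lambda_j=\lambda K^j-\pi_l$. Then $\lambda\le cQ$ and $|\lambda_js|\le c\,\theta^{j+1}$.

Since $\lambda_{j+1}=\lambda_jK$, the first identity in (A.1) gives
$$\lambda_{j+1}w_{n-1-j}-\lambda_jw_{n-j}=(\lambda_js)\,\gamma_{n-1-j},\qquad0\le j<n.$$
Sum over $j$. Because $\lambda_nw_0=0$, the left side telescopes to $\pi_lw_n-\lambda w_n$. Evaluating $\pi_lw_n$ by (A.2), we obtain
$$(\pi_ls)\sum_{i\ge n}\gamma_i=\lambda w_n+\sum_{j<n}(\lambda_js)\,\gamma_{n-1-j}\le c\,\phi_n,\qquad\text{where }\phi_n=\sum_{i=0}^n\theta^{n-i}\gamma_i.\tag{A.3}$$

Now let $F_n=\phi_n+\sum_{i>n}\gamma_i$. By (A.3), $F_n\le(1+c/\pi_ls)\phi_n$. From the definition, $F_{n+1}=\theta\phi_n+\sum_{i>n}\gamma_i$. Hence
$$F_{n+1}=F_n-(1-\theta)\phi_n\le\Big(1-\frac{1-\theta}{1+c/\pi_ls}\Big)F_n.\tag{A.4}$$
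As $\gamma_n\le F_n$ and $F_0=ET<\infty$, part 2 follows.

*Part 3.* For $x\ge0$ we have $Tx^2\le x^{2+\epsilon}+T^{1+2/\epsilon}$, as one sees by considering whether or not $T\le x^\epsilon$. Together with the Cauchy–Schwarz inequality, this gives
$$|S(h)|^2\le T\,S(|h|^2)\le S(|h|^{2+\epsilon})+T^{2+2/\epsilon}.\tag{A.5}$$
The two terms on the right have finite means by parts 1 and 2. $\square$

**Proof of Lemma 2** The strong law and Lemma 1 give $\bar T\to ET_1$ and $\hat\pi_lh\to\pi_lh$ almost surely. Uniform convergence then gives $\hat\pi_l\tilde h\to\pi_lh$.

Put $h_0=h-\pi_lh$ and $\hat h_0=\tilde h-\hat\pi_l\tilde h$, so that $\delta:=\sup|\hat h_0-h_0|\to0$ almost surely. Since $|S_t(\hat h_0)-S_t(h_0)|\le\delta T_t$, we have
$$\big\|S_t(\hat h_0)^{\otimes2}-S_t(h_0)^{\otimes2}\big\|\le2\delta\,T_t|S_t(h_0)|+\delta^2T_t^2.$$
By Lemma 1, $T_t$ and $S_t(h_0)$ are square integrable. The strong law shows that the average of the right side over $t\le R$ tends to $0$, and that the average of $S_t(h_0)^{\otimes2}$ tends to its mean. Thus $\widehat\Gamma_l(\tilde h)\to\Gamma_l(h)$ almost surely.

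If $\tilde h$ is nonrandom, then
$$\bar T\,R^{1/2}(\hat\pi_l-\pi_l)\tilde h=R^{-1/2}\sum_{t\le R}S_t(\tilde h-\pi_l\tilde h).$$
Replacing $\tilde h$ by $h$ on the right changes it by a normalized sum of iid terms, which have mean zero by Lemma 1. The second moment of this change is at most $4\sup|\tilde h-h|^2\,ET_1^2\to0$. The iid CLT for $S_t(h_0)$ and Slutsky's theorem complete the proof. $\square$

**Proof of Proposition 1** Put $\widehat P=\sum_lA_l\hat\pi_l^*$. By part 1 of Lemma 1, chain $l$ almost surely stays in $\{\nu_l>0\}$. So $L$ is finite and smooth, and we may discard the points at which all the $\nu_j$ vanish.

*Existence.* By Lemma 2, almost surely the following holds for all long enough runs: for every ordered pair $r\sim j$, chain $r$ has visited a point $x$ with $\nu_r(x)\nu_j(x)>0$. At that point, $p_r(x;A,\boldsymbol z)$ is at most a constant times $z_j/z_r$. Every term of $L$ is nonpositive, so $z_j/z_r$ is bounded away from $0$ on the set $\{L\ge L(\boldsymbol d)\}$. Since the graph is connected and $z_1=1$, this set is compact, and a maximizer exists.

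Let $\hat{\boldsymbol d}$ be any maximizer. Differentiating $L$ in $\log z_r$ gives $\widehat P\hat p_r=A_r$ for $r\ge2$. This also holds for $r=1$, because both sides sum to $1$ over $r$.

*The linear identity.* Let $\tilde p=p(\cdot\,;A,\boldsymbol d)$ and $\xi=A-\widehat P\tilde p$. Take $y_r$ proportional to $d_r/\hat d_r$, scaled so that $\max_ry_r=1$, and put $\sigma=\sum_jy_j\tilde p_j$. Then $\hat p_r=y_r\tilde p_r/\sigma$, so
$$\hat p_r-\tilde p_r=\frac{\tilde p_r(y_r-\sigma)}{\sigma}=\sum_{j\ne r}\frac{\tilde p_r\tilde p_j}{\sigma}(y_r-y_j).$$
Applying $\widehat P$ yields
$$\xi_r=\sum_{j\ne r}\omega_{rj}(y_r-y_j),\qquad\text{where }\omega_{rj}=\omega_{jr}=\widehat P(\tilde p_r\tilde p_j/\sigma).\tag{A.6}$$
Since $\min_iy_i\le\sigma\le1$,
$$\widehat P(\tilde p_r\tilde p_j)\le\omega_{rj}\le\widehat P(\tilde p_r\tilde p_j)\big/\min_iy_i.\tag{A.7}$$
Multiply (A.6) by $y_r$, sum over $r$, and use the lower bound in (A.7). The result is
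$$\sum_{r<j}\widehat P(\tilde p_r\tilde p_j)\,(y_r-y_j)^2\le y^\top\xi\le\sum_r|\xi_r|.\tag{A.8}$$

This calculation remains valid with a second maximizer in place of $\boldsymbol d$. In that case $\xi=0$, and the coefficients in (A.8) are positive for $r\sim j$. Hence $y$ is constant, which proves uniqueness.

*Consistency.* If each coefficient $A_j/z_j$ is multiplied by a factor in $[e^{-\delta},e^\delta]$, then each $p_r$ is multiplied by a factor in $[e^{-2\delta},e^{2\delta}]$. Thus $\tilde p\to p$ uniformly. Also $\tilde p_r=A_r\pi_r/\sum_jA_j\pi_j$, so $\sum_lA_l\pi_l\tilde p=A$ and
$$\xi=-\sum_lA_l(\hat\pi_l^*-\pi_l)\tilde p.$$
Lemma 2 and the independence of the chains now give
$$\xi\xrightarrow{\text{a.s.}}0,\qquad\rho_1^{1/2}\xi\xrightarrow{d}\mathcal N(0,\Omega),\qquad\widehat P(\tilde p_r\tilde p_j)\xrightarrow{\text{a.s.}}-B_{rj}\quad(r\ne j).$$
The last limit is positive when $r\sim j$, so (A.8) forces $y_r-y_j\to0$ along every edge. As the graph is connected and $\max_ry_r=1$, every $y_r$ tends to $1$. Therefore $\hat{\boldsymbol d}\to\boldsymbol d$ almost surely. It follows that $\hat p\to p$ uniformly, and Lemma 2 gives $\widehat B\to B$ and $\widehat\Omega\to\Omega$ almost surely.

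*Asymptotic normality.* Write (A.6) as $\xi=\widetilde By$, where $\widetilde B$ has off-diagonal entries $-\omega_{rj}$ and zero row sums. The matrix $B$ also has zero row sums, so (A.7) shows that $\widetilde B\to B$ almost surely.

Let $J$ be the $k\times k$ matrix with all entries $1/k$. The quadratic form $x^\top Bx=\sum_{r<j}(-B_{rj})(x_r-x_j)^2$ is nonnegative and vanishes only on constant vectors, so $B+J$ is invertible. For any symmetric matrix $Z$ with zero row sums and $Z+J$ invertible, diagonalization gives
$$Z^\dagger=(Z+J)^{-1}-J\qquad\text{and}\qquad Z^\dagger Z=I-J.$$
These formulas apply to $B$, and eventually to $\widetilde B$ and $\widehat B$. Hence $\widetilde B^\dagger\to B^\dagger$ and $\widehat B^\dagger\to B^\dagger$ almost surely, and so $\widehat W\to W$.

Finally, $\widehat D^\top J=0$ and $\hat d_j(y_1-y_j)=y_1(\hat d_j-d_j)$. For all long enough runs we therefore have
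$$y_1(\hat{\boldsymbol d}-\boldsymbol d)=\widehat D^\top y=\widehat D^\top\widetilde B^\dagger\xi.$$
Multiply by $\rho_1^{1/2}$ and apply Slutsky's theorem. $\square$

**Proof of Theorem 2** Lemma 2, Proposition 1 and (1.2) give $\hat u\to\beta$ and $\hat\eta\to\eta$ almost surely. Since $\sum_ld_l\pi_lg=(\beta,0)^\top$, as soon as $\hat u>0$ we have
$$\begin{pmatrix}\hat u-\beta\\(\hat u/\beta)(\hat\eta-\eta)\end{pmatrix}=\sum_l\hat d_l\,(\hat\pi_l-\pi_l)g+G^\top(\hat{\boldsymbol d}-\boldsymbol d).\tag{A.9}$$
The $k+1$ vectors $R_1^{1/2}(\hat\pi_l-\pi_l)g$, $l=1,\dots,k$, and $R_1^{1/2}(\hat{\boldsymbol d}-\boldsymbol d)$ are independent. By Lemma 2 and Proposition 1, they have centered normal limits with covariances $\Gamma_l(g)/b_l$ and $qW$, respectively. Because $\hat d_l\to d_l$ and $\hat u/\beta\to1$, Slutsky's theorem applied to (A.9) gives the CLT.

The argument for (2.5) uses only Lemma 2 and the strong consistency of $\hat u$ and $\hat\eta$, so it applies to (2.6) as well. Thus $\widehat G\to G$ and $\widehat V\to V$ almost surely. Proposition 1 supplies $\widehat W\to W$. $\square$
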